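# A threshold for k-period relaxations of random big-bucket lot-sizing problems: Zero setup case

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much of the gap left by the $(\ell,S)$ inequalities can be closed by two-period subproblems of big-bucket lot-sizing with zero setup times, or by their $k$-period extensions. We study random instances with a fixed horizon and $n\to\infty$ items, whose binding capacities have moderate prices and lie away from the ends of the horizon. For each binding period, take the length of the longest lot that can start there, and let $\Lambda$ be the smallest of these lengths. If $k<\Lambda$, then with high probability the convex hulls of all $k$-period subproblems together leave the bound unchanged. For continuous data, even all valid inequalities containing setup variables of at most $k$ periods close a share of order at most $1/\ln^2 n$. When prices vary slowly, the threshold is exact. At $k=\Lambda$ the share no longer vanishes for continuous data, and it tends to 100% for integer demands and one binding period.

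## 1. Introduction

In big-bucket lot-sizing, several items compete for the capacity of one machine in each period. The convex hull of a single uncapacitated item is known, so better lower bounds must come from the shared capacity. Doostmohammadi and Akartunalı (2018), cited as DA below, derived cover and partition inequalities from a two-period subproblem, and proposed three and four periods as the next step. Their experiments also show a sharp decline with the number of items. On 24-period instances, their heuristic separation closes 26–44% of the gap with three items and 2–4% with ten.

We ask whether more inequalities, more rounds or longer subproblems can prevent such a decline. Our contributions are:

1. a deterministic condition under which a fractional point satisfies every valid inequality of a subproblem;
2. a threshold length below which all subproblems together close none of the gap on random instances with many items;
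3. an extension, for continuous data, to all valid inequalities with setup variables from few periods;
4. a proof that the threshold is exact when prices vary slowly.

The last three results require moderate prices and binding periods away from the ends of the horizon (Definition 2). With the item distribution of DA and one mild bottleneck, subproblems of 13 periods close nothing in the limit, while one subproblem of 14 periods closes everything.

### 1.1. Literature review

The $(\ell,S)$ inequalities of Barany, Van Roy and Wolsey (1984) give the same bound as the linear program of Manne (1958), whose error was bounded by Bitran and Matsuo (1986). Such bounds explain why the gap is relatively small when there are many items. They do not say what share of it a class of cuts removes.

Miller, Nemhauser and Savelsbergh (2003) analyzed a single-period relaxation, and Akartunalı, Fragkos, Miller and Wu (2016) separated over two-period convex hulls. The idea that a window should cover the time between setups is familiar from the approximate formulations of Van Vyve and Wolsey (2006). We show that, under a shared capacity, the longest lot matters even when it is rare.

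Gaps of order $\ln^2 n/n$ for random integer programs go back to Lueker (1982), Goldberg and Marchetti-Spaccamela (1984) and Dyer and Frieze (1989). Recent probabilistic gap bounds include Borst, Dadush and Mikulincer (2022) and Dey, Molinaro and Xu (2026). From this literature we borrow conditioning on an optimal basis, counting solutions of small reduced cost, and repairing slack by subset sums. Dey, Molinaro and Wang (2018) give worst-case bounds for cuts of restricted support. We know of no earlier average-case analysis of the two-period closure.

Section 2 defines the relaxations, Section 3 gives the deterministic condition, and Section 4 presents the threshold. The longer proofs are in the supplementary material, which follows the conclusions.

## 2. A k-period relaxation for the big-bucket lot-sizing problem

There are $n$ items and $T$ periods. Demands lie in $[d_{\min},d_{\max}]$ with $d_{\min}>0$, and $d^i_{tu}=d^i_t+\dots+d^i_u$. With $s^i_0=s^i_T=0$, the problem is

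$$z^*=\min\sum_{i,t}\big(f^i_ty^i_t+h^i_ts^i_t\big)$$

subject to

$$s^i_{t-1}+x^i_t-s^i_t=d^i_t,\qquad \sum_i x^i_t\le C_t,\qquad x^i_t\le d^i_{tT}\,y^i_t,\qquad x,s\ge0,\quad y\text{ binary}.$$

We assume that each capacity is at least the total demand of any one item, so that $d^i_{tT}$ is the usual big-$M$ coefficient. We call $\sum_i x^i_t$ the *load* of period $t$, and drop item indices where possible.

### 2.1. Plans and prices

A *plan* is a set of setup periods containing period 1, each of which produces exactly the demand up to the next setup. The resulting intervals are its *lots*. For fixed $y$, the production vectors of one item are the convex combinations of the plans that use only open periods (Wagner & Whitin, 1958).

Adding the $(\ell,S)$ inequalities

$$\sigma(S,\ell):=s_\ell+\sum_{j\in S}(d_{j\ell}y_j-x_j)\ge0,\qquad S\subseteq\{1,\dots,\ell\},$$

gives the convex hull of one item (Barany et al., 1984). Its vertices are plans, possibly with idle setups. Let $R$ be the LP relaxation with all these inequalities, and $z_{LS}$ its value.

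Manne's equivalent program chooses a convex combination of plans for each item. The *prices* $\lambda\ge0$ are the capacity duals of an optimal basis of this program, and period $t$ is *binding* if $\lambda_t>0$. The *priced cost* of an item is its cost plus $\sum_t\lambda_tx_t$. Its *excess* $r^i$ is its priced cost minus that of its cheapest plan. By duality, every point of $R$ has cost

$$z_{LS}+\sum_i r^i+\sum_t\lambda_t\Big(C_t-\sum_i x^i_t\Big),\tag{1}$$

and all terms of both sums are nonnegative. Splitting a lot $[t,u]$ by a setup in period $j$ changes the priced cost by

$$f_j-H_{tj}\,d_{ju},\qquad\text{where } H_{tj}=h_t+\dots+h_{j-1}+\lambda_t-\lambda_j.\tag{2}$$

### 2.2. The subproblem X(K)

For a set $K$ of periods with last element $e$, the set $X(K)$ is defined by

$$\begin{aligned}
x^i_t&\le d^i_{tT}\,y^i_t && t\in K,\\
\textstyle\sum_{t\in S}x^i_t&\le \textstyle\sum_{t\in S}d^i_{te}\,y^i_t+s^i_e && S\subseteq K,\\
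\textstyle\sum_{u\in K,\,u\ge t}x^i_u&\le d^i_{te}+s^i_e && t\in K,\\
\textstyle\sum_i x^i_t&\le C_t && t\in K,
\end{aligned}$$

with $x,s\ge0$ and $y$ binary. For $|K|=2$ this is the set $X^{2PL}$ of DA. For consecutive periods, it is the original problem on that window with free initial and final stock.

We compare two bounds.

- $z_k$ is obtained by adding to $R$ all valid inequalities of all sets $X(K)$ with $|K|\le k$.
- $Z_k$ is obtained by adding to $R$ every inequality that is valid for the original problem and contains setup variables of at most $k$ periods. Its coefficients on $x$ and $s$ are unrestricted.

Thus $z_{LS}\le z_k\le Z_k\le z^*$. No number of rounds of the cuts of DA gives more than $z_2$. The bound $Z_k$ also covers subproblems whose stock variable is chosen separately for each item.

## 3. Polyhedral analysis of X(K)

**Definition 1.** Let $q\in R$ and $t\in K$. An item is a *buffer* for $t$ if in $q$ it follows a single plan, and this plan has a lot $[t,u]$ with $u<T$, $u\ne e$ and $u+1\notin K$.

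Intuitively, the subproblem does not see the setup that ends such a lot, so it treats the size of the lot as adjustable in both directions.

**Proposition 1.** *Let $q\in R$, $|K|\le k$ and $A=kTd_{\max}$. Suppose that each $t\in K$ has unused capacity at least $A$, or at least $k\lceil A/d_{\min}\rceil$ buffers. Then $q$ satisfies every valid inequality of $X(K)$.*

*Proof.* Take a buffer for $t$ and a number $\delta$ with $|\delta|\le d_{\min}$. Add $\delta$ to $x_t$, and also to $s_e$ if $u>e$. The constraints of this item in $X(K)$ still hold:

- If $\delta>0$, the new point is the projection of the solution that moves $\delta$ units from period $u+1$ to period $t$.
- If $\delta<0$ and $u>e$, it is the projection of the solution that moves $|\delta|$ units from $t$ to a new setup in $u$.
- If $\delta<0$ and $u<e$, we have only decreased $x_t$, which stays nonnegative.

Next, write each item of $q$ as a convex combination of vertices of its hull. Consider the polytope of all weights on these vertices that give the same loads in $K$ as $q$. Each of its extreme points has at most $n+k$ positive weights, and so mixes at most $k$ items. Choose a random extreme point with the original weights as its mean, and round each mixed item at random according to its weights.

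This gives integer solutions of the items with mean $q$, in which all buffers are unchanged. The load of $t\in K$ has an error $\varepsilon_t$ with mean zero and $|\varepsilon_t|\le A$.

Give the periods with unused capacity below $A$ disjoint sets of $\lceil A/d_{\min}\rceil$ buffers, and divide $-\varepsilon_t$ equally among the buffers of $t$. The result lies in $X(K)$. The corrections have mean zero, so its mean is the projection of $q$. ∎

By the *DA distribution* we mean independent uniform draws of $d_t\in\{10,\dots,D\}$ with $D\in\{20,40,60\}$, of $h_t\in[0.1,1]$, and of $f_t\in\{1,10,50\}$.

**Corollary 1.** *Fix $T$ and draw the items from the DA distribution. With probability $1-e^{-\Omega(n)}$, the following holds for all capacities that give prices at most $0.8$. No optimal solution of $R$ violates a valid inequality of any $X(K)$ with $|K|\le5$ and $\max K\le T-2$.*

*Proof.* For $t\in K$, let $u_0$ end the run of consecutive elements of $K$ that starts at $t$. Put $u=u_0$ if $u_0\ne e$, and $u=e+1$ otherwise. An item following a plan with the lot $[t,u]$ is then a buffer, and $u\le t+|K|$.

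Consider items with $d_j=10$, $f_j=50$ and $h_{j-1}\le0.11$ for $t<j\le u$, and with $f_j=1$ and $h_{j-1}\ge0.95$ for all other $j\ge2$. By (2), a setup of the second kind always pays, since $(0.95-0.8)\cdot10>1$. Setups of the first kind then never pay, since $10(0.11a+0.8)(6-a)<50$ for $a=1,\dots,5$.

By (1), these items are buffers in every optimal solution. They occur with a fixed positive probability, so Chernoff's bound and Proposition 1 give the claim. ∎

## 4. The threshold for random instances

We fix $T$ and let $n\to\infty$. All demands and costs are independent. Holding costs have a bounded density that is positive and continuous on $(h_{\min},h_{\max})$ and zero elsewhere, where $0<h_{\min}<h_{\max}\le\infty$. Setup costs lie in $[f_{\min},f_{\max}]$, with $f_{\min}>0$ and $h_{\min}d_{\min}<f_{\max}$. An independent vector $c$ has a bounded density with compact support in $(0,\infty)^T$. We consider two models.

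- **Continuous model.** Demands and setup costs are uniform on their nondegenerate intervals, and $C=nc$.
- **Integer model.** Demands are uniform on the integers from $d_{\min}$ to $d_{\max}$, and $C=\lfloor nc\rfloor$. The support of the setup costs contains $f_{\min}$, $f_{\max}$, and a value $\varphi$ such that $2h_{\min}<\varphi/d<h_{\max}-h_{\min}$ for two consecutive demand values $d=d^\circ,d^\circ+1$.

The DA distribution fits the integer model with $\varphi=10$ and $d^\circ=19$.

**Definition 2.** Let $\Lambda_t$ be the largest $\ell\le T-t+1$ such that

$$(jh_{\min}+\lambda_t-\lambda_{t+j})(\ell-j)\,d_{\min}<f_{\max},\qquad j=1,\dots,\ell-1.\tag{3}$$

Let $B$ be the set of binding periods of a feasible instance.

- The prices are *regular* if $B\neq\emptyset$ and every $t\in B$ satisfies $t\ge2$, $\ 2\le\Lambda_t\le T-t$, and $\lambda_t<h_{\max}-f_{\min}/d_{\min}$.
- They are *flat* if $|\lambda_{t+1}-\lambda_t|<h_{\min}$ for all $t$.
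- We put $\Lambda=\min_{t\in B}\Lambda_t$ and $\Lambda^+=\max_{t\in B}(t+\Lambda_t)-\min B$.

For regular prices, $\Lambda_t$ is the length of the longest lot that a cheapest plan can start in a binding period $t$ (Lemma 2). If only one period binds, then $\Lambda^+=\Lambda$.

We say that a statement holds *with high probability (w.h.p.) on an event* if the probability that the event occurs and the statement fails tends to zero. Below, $\omega=\omega(n)$ is any sequence tending to infinity, and $\epsilon>0$ is a constant depending only on the model.

### 4.1. Below the threshold

**Proposition 2.** *In both models, $z_k=z_{LS}$ w.h.p. on the event that the prices are regular and $k<\Lambda$.*

One might try to remove the buffers by choosing a better stock variable for each item. For continuous data, neither this nor any other use of the continuous variables recovers a constant share of the gap.

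**Proposition 3.** *In the continuous model, w.h.p. on the event that the prices are regular and $k<\Lambda$,*

$$Z_k-z_{LS}\le\frac{\omega}{n}\qquad\text{and}\qquad z^*-z_{LS}\ge\frac{\epsilon\ln^2n}{n}.$$

The reason is that the relaxation can create buffers cheaply. It mixes two nearly tied plans that differ only in a setup absent from the inequality.

### 4.2. At the threshold

**Proposition 4.** *The following hold w.h.p. on the event that the prices are regular and flat.*

1. *In the continuous model, if $k\ge\Lambda$, then $z_k-z_{LS}\ge\epsilon\ln^2n/n$ and $z^*-z_{LS}\le\omega\ln^2n/n$.*
2. *In the integer model, for any fixed $\delta>0$, if $k\ge\Lambda^+$, then $z_k-z_{LS}\ge(1-\delta)(z^*-z_{LS})$.*

*In each case a single window of consecutive periods suffices.*

For continuous data and regular, flat prices, the two bounds $z_k$ and $Z_k$ therefore have the same threshold.

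**Example.** Take the DA distribution and a nonempty set $B_0\subseteq\{2,\dots,T-14\}$. Let $\mu_t$ be the mean production of an item in period $t$ at zero prices. Draw the $c_t$ independently and uniformly, from $(\mu_t-\eta,\mu_t)$ for $t\in B_0$ and from $(TD,2TD)$ otherwise.

For small $\eta>0$, the prices are w.h.p. nonzero and below $1/70$. They are nonzero because the plans that are optimal at zero prices overload $B_0$.

For the upper bound, let $G(\lambda)$ be the expected cheapest priced cost. If $\lambda\ge0$ is nonzero and supported on $B_0$, then $G(\lambda)<G(0)+\lambda\cdot\mu$. Indeed, with positive probability an item gains by dropping its setup in the first priced period. Hence $G(\lambda)-\lambda\cdot c<G(0)$ for all such $\lambda$ with $\|\lambda\|_\infty=1/70$, once $\eta$ is small. The law of large numbers and the concavity of the dual function give the bound.

For these prices, (3) holds at $\ell=14$, where the tightest case is $(0.7+1/70)\cdot70=50$. It fails at $\ell=15$. So the prices are regular and flat, and $\Lambda=14$. By Proposition 2, w.h.p.

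$$z_{LS}=z_2=z_3=\dots=z_{13}.$$

If $B_0=\{t\}$, then by Proposition 4 the share closed by $z_{14}$ tends to 100%. In this case the gap is positive with probability at least $0.9-o(1)$. A zero gap requires $C_t$ to be a value of the load as a step function of the price, and the steps are at least 10.

The threshold is far above the typical lot length. At zero prices every period with $f_t=1$ has a setup, so the average lot lasts at most three periods. □

## 5. Conclusions

With many items and regular prices, a subproblem closes none of the gap unless it is as long as the longest lot starting in some binding period. New facets or better separation cannot change this. For continuous data, closing a constant share requires inequalities that contain the setup variables of at least $\Lambda$ periods.

These results are asymptotic, and they agree with the trend in the tables of DA without predicting the entries. Those instances have at most ten items, and their first and last periods may bind. Lots of 14 periods are also so rare that the example reaches its limit only for very large $n$. Proposition 1, however, can be checked on any instance. It remains to treat binding periods at the ends of the horizon, and to locate the threshold for prices that are not flat.

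## Supplementary material

Throughout, $L=\ln n$.

### S1. Conditioning on the basis

The stock vectors of two distinct plans differ by at least $d_{\min}$ in some coordinate. Those of three distinct plans are affinely independent, being three vertices of a polytope. This independence is uniform over the compact range of demands. The priced cost is affine in $h$, with the stock vector as its coefficient. Hence, for fixed $\lambda$ and a random item,

$$\Pr(\text{two plans have excess}\le\xi)=O(\xi),\qquad \Pr(\text{three plans have excess}\le\xi)=O(\xi^2),\tag{4}$$

with constants independent of $\lambda$.

Consider a basis of Manne's program. Let $B$ be the set of periods with nonbasic slack, and $m=|B|$. The basis contains $n+m$ plans, so at most $m$ items have more than one. We call these the *basic items*.

The *frame* consists of $B$, the data of the basic items and their basic plans, with one plan of each item marked as its *reference plan*. It determines $\lambda$ through $m$ nonsingular tie equations and $\lambda_t=0$ for $t\notin B$. The reference plan of any other item is its cheapest plan, which is almost surely unique.

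Let $b$ be $C$ minus the load of the reference plans, and put $\Delta=T^2d_{\max}$. If the basis is optimal, then $|b_t|\le\Delta$ on $B$ and $b_t\ge-\Delta$ elsewhere.

The *local model* of a frame with $m$ basic items is as follows:

- the other items are drawn independently;
- $b_B$ is independent of them and uniform on $[-\Delta,\Delta]^B$, or on its integer points in the integer model;
- the remaining $b_t$ are arbitrary numbers of at least $\sqrt n$.

**Lemma 1.**

(a) *For almost every frame with $m$ basic items, each $t\in B$ has $\lambda_t\ne0$ and the two sides of (3) are never equal. Moreover, no third plan of a basic item ties with its two basic plans.*

(b) *Suppose that, for almost every such frame, a statement holds w.h.p. in the local model on the event that the basis is optimal, simultaneously for all choices of the remaining $b_t$. Then it holds w.h.p. for feasible instances of the original model.*

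*Proof.* (a) Condition on demands and setup costs, which fixes the matrix of the tie equations. Their right-hand sides are independent nonconstant affine functions of the holding costs, so $\lambda_B$ has a density. This gives the first two claims. Given also the right-hand sides, $\lambda$ is fixed, and the holding costs of a basic item have a density on a hyperplane. A third tie confines them to a proper affine subspace of it.

(b) Given the items and the frame, the law of $b_B$ is at most $O(n^{-m})$ times Lebesgue or counting measure. There are $O(n^j)$ ways to choose $j$ basic items and their plans. So optimal bases with $j<m$ have total probability $O(1/n)$. Those with $b_t<\sqrt n$ for some $t\notin B$ have total probability $O(n^{-1/2})$.

For each of the finitely many choices of $B$ and of the plans, the remaining failures have probability at most $\binom nm O(n^{-m})$ times the expected local failure probability. The distribution of the frame does not depend on $n$, so this tends to zero by dominated convergence. ∎

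From now on we fix a frame as in (a) with regular prices, and work in its local model. Constants other than $\epsilon$ may depend on the frame. Note that $\Lambda_{t-1}\ge2$ for every $t\in B$. This follows from regularity if $t-1\in B$, and from $h_{\min}d_{\min}<f_{\max}$ otherwise.

### S2. Items with prescribed lots

Let $P_{tu}$ be the plan with a setup in every period outside $(t,u]$. For $t<u$, an item is a *$(t,u)$-switch of margin $\xi$* if its two cheapest plans are $P_{tu}$ and $P_{tu}\cup\{u\}$, and their priced costs differ by at most $\xi$. Changing from the cheaper plan to the other moves a signed *amount* $\pm d_u$ from period $t$ to period $u$.

**Lemma 2.** *Let $t\le u\le t+\Lambda_t-1$, and let $\xi$ be small.*

(a) *With a fixed positive probability, $P_{tu}$ is the unique cheapest plan of an item.*

(b) *In the continuous model with $t<u$, an item is a $(t,u)$-switch of margin $\xi$ on an event of probability $\Omega(\xi)$. Given this event, its amount is uniform on $J\cup(-J)$ for a fixed interval $J$.*

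(c) *In the integer model with flat prices, $(t,t+1)$-switches of margin $\xi$ occur with probability $\Omega(\xi)$ for each of the amounts $\pm d^\circ$ and $\pm(d^\circ+1)$.*

(d) *If $t\in B$, every plan that starts a lot longer than $\Lambda_t$ in $t$ has excess at least a positive constant.*

*Proof.* (a) For $j\ge2$ outside $(t,u]$, take $f_j$ near $f_{\min}$ and $h_{j-1}$ so large that $(h_{j-1}-\lambda_j)d_{\min}>f_j$. Regularity allows this. By (2), a plan without the setup $j$ is improved by a constant when $j$ is added.

Every other plan is $P_{tu}\cup Y$ with $Y\subseteq(t,u]$. Its priced cost exceeds that of $P_{tu}$ by at least

$$\sum_{j\in Y}\big(f_j-\max\{H_{tj},0\}\,d_{ju}\big).\tag{5}$$

For $j\in(t,u]$, take $(d_j,h_{j-1},f_j)$ near $(d_{\min},h_{\min},f_{\max})$. By (3), every term of (5) is then positive.

(b) The pair $(h_{u-1},f_u)$ affects only the term $j=u$ of (5). This term is positive near $(h_{\min},f_{\max})$, and negative for $f_u$ near $f_{\min}$ and large $h_{u-1}$. It therefore vanishes at an interior point.

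Restrict all coordinates except $f_u$ to a small box around that point, and require $|f_u-H_{tu}d_u|\le\xi$. Since $f_u$ is uniform, this event has probability proportional to $\xi$. Given the event, $d_u$ is uniform, and the sign is fair and independent of it.

(c) Force the other setups as in (a), and take $f_{t+1}=\varphi$ and $d_{t+1}\in\{d^\circ,d^\circ+1\}$. The tie occurs at $h_t=\varphi/d_{t+1}+\lambda_{t+1}-\lambda_t$, which lies in $(h_{\min},h_{\max})$.

(d) By Lemma 1(a), inequality (3) is strictly reversed for $\ell=\Lambda_t+1$ and some $j$. By (2), a setup in $t+j$ then saves a positive constant. ∎

**Proof of Proposition 2.** Let $q$ be the optimal basic solution and $|K|\le k<\Lambda$. Periods outside $B$ have unused capacity at least $\sqrt n-\Delta$. For $t\in K\cap B$, choose $u$ as in the proof of Corollary 1. Then $u\le t+k\le t+\Lambda_t-1<T$. By Lemma 2(a), period $t$ has $\Omega(n)$ buffers w.h.p., and Proposition 1 applies. ∎

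### S3. Proof of Proposition 3

An *assignment* selects one plan for each item.

**Lemma 3.** *In the continuous model there is a constant $\epsilon>0$ such that, w.h.p., no assignment of total excess at most $2\epsilon L^2/n$ has load within $n^{-1/5}$ of $C_t$ in any period $t\in B$.*

*Proof.* Let $r(P)$ be the excess of plan $P$. By (4), a nonbasic item satisfies $\mathbb E\sum_Pe^{-\beta r(P)}\le1+a/\beta$ for all $\beta>0$, where $a$ depends only on the model. Take $\beta=n/(\sqrt\epsilon L)$. The expected number of assignments with total excess at most $2\epsilon L^2/n$ is then at most

$$O(1)\,e^{2\beta\epsilon L^2/n}(1+a/\beta)^n=O\big(n^{(2+a)\sqrt\epsilon}\big),$$

which is $O(n^{1/10})$ for small $\epsilon$. Since $b_t$ is uniform and independent of the items, each assignment has load within $n^{-1/5}$ of $C_t$ with probability $O(n^{-1/5})$. ∎

*Lower bound on the gap.* Suppose that a feasible solution costs less than $z_{LS}+\epsilon L^2/n$. An item with setup set $Y$ and excess $r$ is a convex combination of plans contained in $Y$. If the plan $Y$ itself has weight $\theta$, then

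$$r\ge\theta\,r(Y)+(1-\theta)f_{\min}.$$

Thus $1-\theta=O(r)$ and, for large $n$, $r(Y)\le2r$. Replacing each item by its plan $Y$ gives an assignment of total excess at most $2\epsilon L^2/n$. By (1), its loads on $B$ are within $O(L^2/n)$ of the capacities. This contradicts Lemma 3.

*Upper bound on $Z_k$.* Form a graph on the periods with the edges $(t-1,t)$ and $(t,t+1),\dots,(t,t+k)$ for every $t\in B$. Let $N$ be a large constant, and $\omega'=\min\{\sqrt\omega,L\}$. By Lemma 2(b), w.h.p. every edge $(t,u)$ has $N$ switches of each sign with margin $\omega'/n$.

Give these $2N$ items weight $\alpha$ on $P_{tu}\cup\{u\}$ and weight $1-\alpha$ on $P_{tu}$. Relative to the reference plans, the amount carried by the edge is affine in $\alpha\in[0,1]$ and covers $[-Nd_{\min},Nd_{\min}]$.

Let all other items follow their reference plans. Working from the last binding period to the first, choose the amounts on the edges $(t-1,t)$ so that every binding capacity is met exactly. Give the other edges amount zero. All amounts are bounded independently of $N$ and $n$. We obtain a point $q\in R$, which by (1) costs $z_{LS}+O(\omega'/n)$.

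Now fix $K$ with $|K|\le k$, and call the edge $(t,u)$ *blocked* if $u\in K$. We claim that unblocked edges connect every binding period to a nonbinding one. Otherwise some component lies inside $B$, with first period $t_1$ and last period $t_2$. Then $K$ contains $t_1$ and $t_2+1,\dots,t_2+k$, which are $k+1$ periods.

On each blocked edge, round the switches to single plans as in Proposition 1. This preserves their means and changes the amount on the edge by at most $d_{\max}$. Route the resulting load errors of the binding periods to nonbinding periods along fixed paths of unblocked edges. These corrections are linear in the errors, so they have mean zero. They are bounded independently of $N$, so the weights stay in $[0,1]$ for large $N$.

Every item now mixes only plans with the same setups in $K$, and all capacities are respected. Setting $y=1$ outside $K$ gives a random feasible solution of the original problem. Its mean agrees with $q$ in $x$, in $s$, and in the setup variables of $K$. Hence $q$ satisfies every inequality defining $Z_k$, and $Z_k-z_{LS}=O(\omega'/n)\le\omega/n$. ∎

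### S4. Proof of Proposition 4

We first bound the gap from above. Start from the reference plans, and repair the binding periods $t$ from last to first using $(t-1,t)$-switches. Each repair changes the load of $t-1$ by a bounded amount, so all targets stay bounded.

In the integer model, Lemma 2(c) gives w.h.p. $\Omega(L)$ switches of margin $L/n$ for each of the four amounts. A bounded number of them meets any bounded integer target exactly. Hence $z^*-z_{LS}=O(L/n)$.

In the continuous model we use the following consequence of Lueker (1998). Take $N$ independent copies of a bounded symmetric random variable whose density is bounded below on some interval. Then there is $\gamma>0$ such that, with probability tending to one, every point of a given bounded interval is within $e^{-\gamma N}$ of a subset sum.

By Lemma 2(b), we may apply this to $N=\lceil L/\gamma\rceil$ switches of margin $O(L/n)$. We can then bring the unused capacity of each binding period into $[0,2/n]$. Hence $z^*-z_{LS}=O(L^2/n)$.

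It remains to round a point that satisfies the inequalities of a long enough window.

**Lemma 4.** *Let the prices be flat, let $B'\subseteq B$, and let $K=\{a,\dots,e\}$ contain $t,\dots,t+\Lambda_t-1$ for every $t\in B'$. W.h.p. the following holds. If $q\in R$ projects into $\operatorname{conv}X(K)$ and costs $z_{LS}+\Gamma$ with $\Gamma\le L^3/n$, then some assignment*

- *has total excess at most $(1+o(1))\Gamma$,*
- *has load within $n^{-1/5}$ of $C_t$ for every $t\in B'$, and*
- *differs from the reference plans in $O(n^{2/5})$ items.*

*Proof.* Call an item *close* if its second cheapest plan has excess at most $n^{-2/3}$. By (4) and Lemma 1(a), w.h.p. there are $O(n^{2/5})$ close items, and no item has three plans with excess that small.

Let $P$ be the reference plan of an item. Let $P'$ be the other of its two cheapest plans if it is close, and $P'=P$ otherwise. By Lemma 2(d), the lots of $P$ and $P'$ that start in $B'$ end inside $K$.

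*Step 1: the two plans alternate.* Call a period *differing* if it belongs to exactly one of $P$ and $P'$. No common setup lies between two differing periods. Otherwise, exchanging the tails of the plans at that setup would give two further plans with excess at most $n^{-2/3}$.

Moreover, consecutive differing periods belong to different plans. Otherwise a lot $[t',u']$ of one plan lies inside a lot $[t,u]$ of the other, with $t<t'\le u'<u$. Exchanging tails gives two distinct plans containing the lots $[t,u']$ and $[t',u]$. Their total priced cost is lower by $H_{tt'}d_{u'+1,u}$, which is positive for flat prices. This contradicts the choice of the two cheapest plans.

*Step 2: one binary variable nearly determines the production of an item.* On $X(K)$, define $s_{a-1},\dots,s_{e-1}$ by flow balance. Consider these stocks, the variables $x_j$ with $j\in K$, and the forms $\sigma(S,\ell)$ with $S\subseteq\{a,\dots,\ell\}$ and $\ell\le e$. All are nonnegative on $X(K)$. Let $\Psi$ be the sum of those that vanish at both $P$ and $P'$.

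In each identity below, every term on the right is one of the summands of $\Psi$, by Step 1. If $j<j'$ are consecutive differing periods in $K$, then

$$d_{j'}(y_j+y_{j'}-1)=\sigma(\{j,j'\},j')-\sigma(\{j\},j'-1).$$

For $t\in B'$ there are three cases.

- If neither plan produces in $t$, then $x_t$ is itself a summand of $\Psi$.
- If both do, let $[t,\ell]$ be the longer lot, and let $S$ be the set of setups of the other plan in $(t,\ell]$. Then $|S|\le1$ and
$$x_t-d_{t\ell}+\sum_{j\in S}d_{j\ell}y_j=\sigma(S,\ell)-s_{t-1}-\sum_{j\in(t,\ell]\setminus S}x_j.$$
- If exactly one does, with lot $[t,\ell]$, define $S$ in the same way. Then $|S|\le1$, and if $S=\emptyset$ both plans end a lot in $\ell$. We have
$$x_t-d_{t\ell}y_t=\sigma(S,\ell)-\sigma(S\cup\{t\},\ell).$$

Let $j$ be the first differing period in $K$. Let $\zeta$ be whichever of $y_j$ and $1-y_j$ equals 0 at $P$ and 1 at $P'$. If there is no such period, put $\zeta=0$.

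The identities express $x_t$ as an affine function of $\zeta$ up to an error $O(\Psi)$, and the error is zero at $P$ and $P'$. So at any point of $X(K)$, $x_t$ is within $O(\Psi)$ of its value in $P$ if $\zeta=0$, and of its value in $P'$ if $\zeta=1$.

*Step 3: averaging.* Write item $i$ of $q$ as a convex combination of vertices of its hull. Let $w_i$ be the weight of the vertices other than $P$ and $P'$. For a close item, let $\alpha_i$ be the weight of $P'$ and $\rho_i\le n^{-2/3}$ its excess. For other items put $\alpha_i=\rho_i=0$. By (1),

$$\sum_i\big(\rho_i\alpha_i+n^{-2/3}w_i\big)\le\Gamma.$$

Take a random point of $X(K)$ whose mean is the projection of $q$. Then $\mathbb E\Psi^i=O(w_i)$ and $\mathbb E\zeta^i\le\alpha_i+w_i$. In particular, $\mathbb E\sum_i\rho_i\zeta^i\le\Gamma$.

Let $\Phi$ be $\sum_i\Psi^i$ plus the unused capacity in the periods of $B'$. It is nonnegative, and its mean is $O(\Gamma n^{2/3})=O(L^3n^{-1/3})$. So $\Phi\le n^{-1/4}$ with probability $1-o(1)$, and some outcome with this property has $\sum_i\rho_i\zeta^i\le(1+o(1))\Gamma$.

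For that outcome, assign $P'$ to the items with $\zeta^i=1$ and $P$ to the rest. By Step 2, the loads on $B'$ are within $O(n^{-1/4})$ of the capacities. ∎

We now complete the proof of Proposition 4. Let $q$ attain $z_k$. By the upper bounds on the gap, $\Gamma=z_k-z_{LS}\le L^3/n$.

In the continuous model, take $B'=\{t\}$ with $\Lambda_t=\Lambda$. Lemmas 3 and 4 give $(1+o(1))\Gamma>2\epsilon L^2/n$, which proves part 1.

In the integer model, take $B'=B$, which needs a window of $\Lambda^+$ periods. The assignment of Lemma 4 has integer loads, so it meets every binding capacity exactly. It changes the other loads by $O(n^{2/5})<\sqrt n$, so it is feasible. By (1), $z^*-z_{LS}\le(1+o(1))\Gamma$, which proves part 2. ∎

## References

- Akartunalı, K., Fragkos, I., Miller, A. J., & Wu, T. (2016). Local cuts and two-period convex hull closures for big-bucket lot-sizing problems. *INFORMS Journal on Computing, 28*, 766–780.
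- Barany, I., Van Roy, T. J., & Wolsey, L. A. (1984). Uncapacitated lot-sizing: The convex hull of solutions. *Mathematical Programming Study, 22*, 32–43.
- Bitran, G. R., & Matsuo, H. (1986). The multi-item capacitated lot size problem: Error bounds of Manne's formulations. *Management Science, 32*, 350–359.
- Borst, S., Dadush, D., & Mikulincer, D. (2022). Integrality gaps for random integer programs via discrepancy. arXiv:2203.11863.
- Dey, S. S., Molinaro, M., & Wang, Q. (2018). Analysis of sparse cutting planes for sparse MILPs with applications to stochastic MILPs. *Mathematics of Operations Research, 43*, 304–332.
- Dey, S. S., Molinaro, M., & Xu, J. (2026). Probabilistic analysis of dual decomposition on random two-stage stochastic binary packing programs. arXiv:2604.23383.
- Doostmohammadi, M., & Akartunalı, K. (2018). Valid inequalities for two-period relaxations of big-bucket lot-sizing problems: Zero setup case. *European Journal of Operational Research, 267*, 86–95.
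- Dyer, M. E., & Frieze, A. M. (1989). Probabilistic analysis of the multidimensional knapsack problem. *Mathematics of Operations Research, 14*, 162–176.
- Goldberg, A. V., & Marchetti-Spaccamela, A. (1984). On finding the exact solution of a zero-one knapsack problem. *Proceedings of STOC*, 359–368.
- Lueker, G. S. (1982). On the average difference between the solutions to linear and integer knapsack problems. In *Applied Probability–Computer Science: The Interface* (Vol. 1). Birkhäuser.
- Lueker, G. S. (1998). Exponentially small bounds on the expected optimum of the partition and subset sum problems. *Random Structures & Algorithms, 12*, 51–62.
- Manne, A. S. (1958). Programming of economic lot sizes. *Management Science, 4*, 115–135.
- Miller, A. J., Nemhauser, G. L., & Savelsbergh, M. W. P. (2003). On the polyhedral structure of a multi-item production planning model with setup times. *Mathematical Programming, 94*, 375–405.
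- Van Vyve, M., & Wolsey, L. A. (2006). Approximate extended formulations. *Mathematical Programming, 105*, 501–522.
- Wagner, H. M., & Whitin, T. M. (1958). Dynamic version of the economic lot size model. *Management Science, 5*, 89–96.
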